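# A Short Proof of Sublinear Regret for Neural Reinforcement Learning in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Zhang, Velasquez, Bastian and Liu (2026) proved a finite-time regret bound for policy mirror descent with a neural temporal-difference (TD) critic in a filter-stable partially observable Markov decision process (POMDP). Their argument uses the mixing of reset chains, a linearized network and its projected Bellman fixed point. We prove the same theorem, for the same algorithm and under the same hypotheses, without these constructions. The proof has three ingredients: i) one coupling controls every error caused by truncating the history; ii) one telescoping sum over the episodes between resets handles the dependence among samples; and iii) one completed square turns that sum into a bound on the critic error. The resulting bounds have explicit constants in terms of the network estimates and contain no mixing term.

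## 1 Introduction

An agent in a POMDP can simplify its task by remembering only its last $\ell$ actions and observations. These windows, called *superstates*, are the states of a finite surrogate MDP. Huang et al. (2026) analyze an algorithm that evaluates superstate policies by neural TD learning and improves them by policy mirror descent (PMD). Their main result (their Theorem 3) bounds the regret against the optimal POMDP value. For suitable width and memory, it gives regret $\widetilde O(N^{5/6})$ after $N$ interactions.

Most of their proof concerns the critic. It introduces several auxiliary semigradients, splits the update error into three parts, and splits one of those into four more using a lag of logarithmic length. This leads to the following question:

> **(Q):** Can the regret bound be derived directly from the updates that the algorithm performs?

A direct argument faces two obstacles:

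- **Dependent Samples:** The current weights depend on the current trajectory. They also depend on past rewards, which can reveal the hidden state. Filter stability therefore cannot simply be applied conditionally on the weights.
- **An Unrepresentable Target in Another Model:** The data come from the POMDP, while the target is a value function of the surrogate, which the network can only approximate.

We overcome both by following one scalar quantity: the TD error multiplied by the difference between the current network and a fixed good network. Our contributions are as follows:

- **One Coupling (Theorem 1):** We compare the discounted laws of whole transitions in the two models. This bounds both the optimal-value gap and the bias of the critic.
- **One Sum over Episodes (Lemma 1):** The episode after a reset is independent of the weights at that reset. Its geometric length produces exactly the discounted law, so no convergence to stationarity is needed.
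- **The Full Guarantees (Theorems 2 and 3):** A completed square gives the critic bound, and the standard exponential-weights argument then gives the regret bound.

Table 1 shows what each step replaces. We use no lemma of Huang et al. The only substantial outside input is the one they also import, a published estimate on wide random networks (Fact 1).

| Task | Huang et al. (2026) | This paper |
|---|---|---|
| Model mismatch | One-step estimates, Bellman recursion, occupancy comparison | One coupling |
| Dependent samples | Stationary laws, mixing, a lag, drift, martingale and bias terms | One telescoping sum |
| Neural critic | Linearized critic, projected fixed point, separate approximation argument | One completed square |
| Policy update | Exponential weights, two changes of measure | Exponential weights, one change of measure |

*Table 1: Roadmap of the proof.*

## 2 Related Work

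We know of no proof of the regret theorem other than that of Huang et al. Our argument draws on three lines of work.

**1) Finite-memory Learning for POMDPs:** Learning with finite windows under filter stability was studied by Kara and Yüksel (2023), Cayci et al. (2024) and Anjarlekar et al. (2025). Theorem 1 is a coupling form of the simulation lemma of Kearns and Singh (2002), which Zaccaria et al. (2026) also apply to superstate values. Huang et al. obtain a similar estimate for superstate–action marginals. Including the reward and the successor lets a single estimate serve the whole proof.

**2) TD Learning along a Trajectory:** The squared-distance analysis of projected TD, with a lag set by the mixing time, is due to Bhandari et al. (2018). The short proof of Mitra (2024) for linear TD also uses mixing. Cai et al. (2019) treat neural TD through linearization. The idea of comparing directly with the best weights in the projection ball appears in Tian et al. (2023), for smooth activations, sup-norm approximation and a mixing MDP.

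Freezing the parameter over a cycle is classical. It is used for online TD by Jaakkola et al. (1994), for regenerative policy gradient by Marbach and Tsitsiklis (2001), and for incremental subgradient methods by Nedić and Bertsekas (2001). Lemma 1 combines this device with the geometric resets to control all iterates at once. Our bound on the transition operator is the discounted form of one in Tsitsiklis and Van Roy (1997).

**3) Policy Mirror Descent:** We combine the performance difference identity (Kakade and Langford, 2002) with the exponential-weights bound (Cesa-Bianchi and Lugosi, 2006). This part follows Even-Dar et al. (2009), Agarwal et al. (2021) and Huang et al.

## 3 Problem Statement and Preliminaries

We write $\nu(f)$ for the mean of $f$ under a law $\nu$, and $\|f\|_\mu^2=\mu(f^2)$. Total variation is normalized so that $|\nu(f)-\nu'(f)|\le2\|f\|_\infty\|\nu-\nu'\|_{\rm TV}$.

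**1) POMDP Model:** The state, observation and action spaces $\mathcal S,\mathcal O,\mathcal A$ are finite. The initial state has law $\mathcal D$, and the discount is $\gamma\in(0,1)$. Action $a$ in state $s$ gives reward $r(s,a)$, a new state $s'\sim P(\cdot\mid s,a)$ and an observation $o\sim\Phi(\cdot\mid s')$. A history $H$ is the list of action–observation pairs so far, and $b_H$ is the posterior law of the current state given $H$. A history-dependent policy $\pi$ has value $V^\pi(H)$, and $\pi^*$ denotes an optimal one.

**2) Superstate MDP:** Fix $\ell\ge1$, and let $\mathcal G(H)$ keep the last $\ell$ pairs of $H$, or all of them if there are fewer. As in Huang et al., a superstate $B$ is itself regarded as a history started from $\mathcal D$, which defines $b_B$. One round of the superstate MDP from $x=(B,a)$ is as follows:

- Draw $s\sim b_B$ and pay $r(s,a)$.
- Draw $s'\sim P(\cdot\mid s,a)$ and $o\sim\Phi(\cdot\mid s')$.
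- Append $(a,o)$ to $B$ and apply $\mathcal G$.

Let $\tilde r(x)$ be the mean reward. For a policy $\pi(\cdot\mid B)$, let $\widetilde{\mathcal P}^\pi$ be the induced kernel on pairs $x$, and let $\tilde V^\pi,\tilde Q^\pi$ be the value functions. Thus $\tilde Q^\pi=\tilde r+\gamma\widetilde{\mathcal P}^\pi\tilde Q^\pi$. An optimal superstate policy is denoted by $\widetilde\pi^*$. The discounted visitation distribution from $B_0=\varnothing$ is
$$
\mu^\pi=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathrm{Law}(x_i).
$$

**3) Neural Function Approximation:** Each pair $x$ has its own unit feature vector $\psi(x)\in\mathbb R^p$. The critic has depth $d$ and width $m$:
$$
z^{(0)}=U\psi(x),\qquad z^{(h)}=m^{-1/2}\,\mathrm{ReLU}\bigl(W^{(h)}z^{(h-1)}\bigr)\quad(1\le h\le d),\qquad Q_W(x)=c^\top z^{(d)}.
$$
The entries of $U$ and of the initial weights $W_0$ are $\mathcal N(0,2)$, those of $c$ are $\mathcal N(0,1)$, and all are independent. Only $W$ is trained. It is confined to the convex set
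$$
\mathcal B=\{W:\|W^{(h)}-W_0^{(h)}\|_F\le R\text{ for all }h\},
$$
whose Euclidean diameter is $D=2\sqrt d\,R$.

**Fact 1** (Cai et al., 2019, Lemmas F.1 and F.2, in the form quoted by Huang et al.). *Suppose that*
$$
m=\Omega\bigl(p^{3/2}R^{-1}d^{-3/2}\log^{3/2}(m^{1/2}/R)\bigr),\qquad R=O\bigl(m^{1/2}d^{-6}\log^{-3}m\bigr).
$$
*With probability at least $1-e^{-\Omega(\log^2m)}$, for all pairs $x$ and all $W\in\mathcal B$,*
$$
\begin{aligned}
&|Q_{W_0}(x)|=O(\log m),\qquad \|\nabla Q_W(x)\|=O(d),\\
&\|\nabla Q_W(x)-\nabla Q_{W_0}(x)\|=O\bigl(R^{1/3}m^{-1/6}d^{5/2}\log^{1/2}m\bigr),\\
&|Q_W(x)-Q_{W_0}(x)-\langle\nabla Q_{W_0}(x),W-W_0\rangle|=O\bigl(R^{4/3}m^{-1/6}d^{3}\log^{1/2}m\bigr).
\end{aligned}
$$

Gradients are taken in $W$. We call an initialization *regular* if these estimates hold. For a regular initialization and all $W,W'\in\mathcal B$,
$$
|Q_W(x)|\le M,\qquad\|\nabla Q_W(x)\|\le L,\qquad|Q_W(x)-Q_{W'}(x)|\le L\|W-W'\|,\tag{1}
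$$
$$
|Q_{W'}(x)-Q_W(x)-\langle\nabla Q_W(x),W'-W\rangle|\le\lambda,\tag{2}
$$
where
$$
L=O(d),\qquad M=O(\log m+d^{3/2}R),\qquad\lambda=O\bigl(R^{4/3}m^{-1/6}d^3\log^{1/2}m\bigr).
$$
Indeed, the gradient bound makes the network $L$-Lipschitz on $\mathcal B$, so we may take $M=O(\log m)+LD$. For (2), subtract the last estimate of Fact 1 at $W$ from the same estimate at $W'$. Then replace $\nabla Q_{W_0}$ by $\nabla Q_W$, which costs at most $D$ times their distance.

We abbreviate $\Delta=r_{\max}+2M$ and $G=L\Delta$, where $r_{\max}$ is the reward bound below.

## 4 Theory and Algorithm for Solving POMDPs via the Superstate MDP

### 4.1 A POMDP-to-Superstate MDP Approximation Bound for Transitions

**Assumption 1** (Bounded Reward). $|r(s,a)|\le r_{\max}$ for all $s,a$.

**Assumption 2** (Filter Stability). For some $\rho\in(0,1)$, we have $\|b_H-b_{H'}\|_{\rm TV}\le\beta:=(1-\rho)^\ell$ whenever $\mathcal G(H)=\mathcal G(H')$.

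Fix a history-dependent policy $\pi$ and a starting history $H$. The $i$-th *transition* of a trajectory is $y_i=(x_i,r_i,x_{i+1})$, where $x_i=(\mathcal G(H_i),a_i)$. In the POMDP, define
$$
\nu=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathrm{Law}(y_i).
$$
Define $\tilde\nu$ in the same way in the superstate MDP started at $\mathcal G(H)$. There the policy acts on $H$ extended by the pairs generated so far.

**Theorem 1** (Model Approximation). *Under Assumptions 1 and 2, for every $\pi$ and $H$,*
$$
\|\nu-\tilde\nu\|_{\rm TV}\le\frac{\beta}{1-\gamma},\qquad\bigl|V^{\pi^*}(H)-\tilde V^{\widetilde\pi^*}(\mathcal G(H))\bigr|\le\frac{2r_{\max}\beta}{(1-\gamma)^2}.
$$

The second inequality is Theorem 1 of Huang et al. Appendix A deduces it from the first.

### 4.2 The Policy Optimization Algorithm

We recall the algorithm of Huang et al. The TD error of a transition $y=(x,r,x')$ is
$$
\delta_W(y)=Q_W(x)-r-\gamma Q_W(x').
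$$

**1) Policy Evaluation:** Given a superstate policy $\pi$, initialize the network and start the POMDP from the empty history. At each step $k=0,\dots,K-1$, an independent coin selects one of two moves:

- *Reset* (probability $1-\gamma$): Draw a new state from $\mathcal D$, empty the history, draw an action from $\pi(\cdot\mid\varnothing)$, and set $W_{k+1}=W_k$.
- *Update* (probability $\gamma$): Advance the POMDP under $\pi$ by one transition $y=(x,r,x')$, and set
$$
W_{k+1}=\mathrm{Proj}_{\mathcal B}\bigl(W_k-\eta\,\delta_{W_k}(y)\nabla Q_{W_k}(x)\bigr).
$$

The output is $Q_{\bar W}$, where $\bar W=\frac1{K+1}\sum_{k=0}^KW_k$.

**2) Policy Update:** Let $\pi_0$ be uniform. For $t=0,\dots,T-1$, evaluate $\pi_t$ with an independent initialization, call the output $\widehat Q_t$, and set
$$
\pi_{t+1}(a\mid B)\propto\pi_t(a\mid B)\,e^{\kappa\widehat Q_t(B,a)}.
$$

We use the same step sizes as Huang et al., namely $\eta=K^{-1/2}$ and $\kappa=\sqrt{2\log|\mathcal A|}/(M\sqrt T)$.

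### 4.3 Finite-Time Convergence and Regret Analysis

High-probability statements refer to the network initializations. All expectations are over the samples, given the initializations. The notation $\widetilde O$ hides logarithms, the constants of Fact 1, and dependence on $\gamma$, $r_{\max}$ and the constant $\bar C_\infty$ below.

**1) Neural TD Critic:** Fix a superstate policy $\pi$, and define $\nu,\tilde\nu$ from the empty history. The hypothesis on the projection radius is that
$$
\text{some }W^\dagger\in\mathcal B\text{ satisfies }\|Q_{W^\dagger}-\tilde Q^\pi\|_{\mu^\pi}\le\varepsilon_{\rm app}.\tag{3}
$$
Huang et al. write this hypothesis as $R\ge R^\dagger$. They define $R^\dagger$ as the radius needed to contain, in every critic run, weights with error $\varepsilon_{\rm app}=\widetilde O(m^{-2/p}d^{-2/p})$. Their hypothesis therefore gives (3) with this value. Our results hold for any value of $\varepsilon_{\rm app}$.

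The analysis follows the scalar function
$$
F_W(y)=\delta_W(y)\,\bigl(Q_W(x)-Q_{W^\dagger}(x)\bigr).
$$

**Lemma 1** (Episode Bound). *Under Assumption 1, for a regular initialization and any fixed $W^\dagger\in\mathcal B$,*
$$
\frac1{K+1}\sum_{k=0}^K\mathbb E\,\nu(F_{W_k})\le\frac{D^2}{2\gamma\eta K}+\Delta\lambda+\frac{3\eta G^2}{1-\gamma}.
$$

Theorem 1 lets us replace $\nu$ by $\tilde\nu$, and $\tilde\nu(F_W)$ controls the squared error of $Q_W$. This yields the critic bound.

**Theorem 2** (Critic Error Bound). *Under Assumptions 1 and 2, for a regular initialization satisfying (3),*
$$
\mathbb E\|Q_{\bar W}-\tilde Q^\pi\|_{\mu^\pi}^2\le\mathcal E:=2\lambda^2+\frac2{1-\gamma}\left(\varepsilon_{\rm app}^2+2\Delta\lambda+\frac{D^2}{\gamma\eta K}+\frac{6\eta G^2+4GD\beta}{1-\gamma}\right).
$$

Both results are proved in Appendix B. Since $\Delta=\widetilde O(1+d^{3/2}R)$ and $G=\widetilde O(d+d^{5/2}R)$, we obtain
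$$
\mathcal E=\widetilde O\bigl(\varepsilon_{\rm NTK}^2+\varepsilon_{\rm app}^2+\varepsilon_{\rm TD}^2+\varepsilon_{\rm hist}^2\bigr).\tag{4}
$$
The terms other than $\varepsilon_{\rm app}^2$ arise as follows:

- **Architecture Error:** $\lambda^2+\Delta\lambda$ contributes
$$
\varepsilon_{\rm NTK}^2:=R^{8/3}m^{-1/3}d^6+R^{4/3}m^{-1/6}d^3+R^{7/3}m^{-1/6}d^{9/2}.
$$
- **Sampling Error:** $(D^2+G^2)/\sqrt K$ contributes $\varepsilon_{\rm TD}^2:=(d^2+d^5R^2)/\sqrt K$.
- **Partial-Observability Error:** $GD\beta$ contributes $\varepsilon_{\rm hist}^2:=(d^{3/2}R+d^3R^2)(1-\rho)^\ell$.

Each is at most the corresponding term in Theorem 2 of Huang et al.

**2) Policy Update:** With $N=TK$, the regret is
$$
R_N=K\sum_{t=0}^{T-1}\mathbb E\bigl[V^{\pi^*}(\varnothing)-\tilde V^{\pi_t}(\varnothing)\bigr].
$$

**Assumption 3** (Concentrability). For every $t$, the coefficient $C_t=\|\mu^{\widetilde\pi^*}/\mu^{\pi_t}\|_{\mu^{\pi_t}}^2$ satisfies $\mathbb EC_t\le\bar C_\infty<\infty$.

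The density $\mu^{\widetilde\pi^*}/\mu^{\pi_t}$ exists because $\pi_t$ gives every action positive probability.

**Theorem 3** (Regret Bound). *Suppose that Assumptions 1–3 hold, that $m$ and $R$ are as in Fact 1, and that (3) holds in every critic run. With probability at least $1-Te^{-\Omega(\log^2m)}$,*
$$
R_N\le\frac{2r_{\max}N\beta}{(1-\gamma)^2}+\frac N{1-\gamma}\left(M\sqrt{\frac{2\log|\mathcal A|}T}+\sqrt{\bar C_\infty\mathcal E}\right).\tag{5}
$$
*In particular, for $K=N^{2/3}$ and $T=N^{1/3}$,*
$$
R_N\le\widetilde O\Bigl(N(1-\rho)^\ell+N(\varepsilon_{\rm NTK}+\varepsilon_{\rm app})+N\varepsilon_{\rm hist}+N^{5/6}(d+d^{5/2}R)\Bigr).\tag{6}
$$

The proof is in Appendix C. The main theorem of Huang et al. has the same success probability and the same first three terms. Its remaining terms are $N^{5/6}(P_{\rm mix}+P_{\rm opt})$, where
$$
P_{\rm mix}=d^{3/4}R^{1/2}+d^{3/2}R,\qquad P_{\rm opt}=1+d+d^{3/2}R+d^{7/4}R^{1/2}+d^{5/2}R.
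$$
Since $d+d^{5/2}R\le P_{\rm opt}$, the bound (6) implies their theorem in full.

**Corollary 1** (Sublinear Regret). *In the setting of (6), let $R=O(1)$, $d=O(\log m)$ and $\varepsilon_{\rm app}=\widetilde O(m^{-2/p}d^{-2/p})$. If $\ell\ge\log N/(3|\log(1-\rho)|)$ and $m\gtrsim\max\{N^2,N^{p/12}\}$, then $R_N=\widetilde O(N^{5/6})$.*

Indeed, these choices make each of $\beta^{1/2}$, $m^{-1/12}$ and $m^{-2/p}$ at most $O(N^{-1/6})$.

## 5 Conclusion

We rederived the regret theorem of Huang et al. from a coupling, a sum over episodes and a completed square. The network enters only through (1)–(3), so the proof applies to any critic class with these properties. The argument does rely on the geometric resets in the algorithm, and it does not cover a trajectory that is never restarted. Like the original theorem, it assumes that the projection ball contains a good approximation of the target.

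# Appendix

## A Proof of POMDP-to-Superstate MDP Approximation

**Step 1. Coupling.** Consider two processes on histories, both started at $H$. In round $i$, each draws $a_i\sim\pi(\cdot\mid H_i)$ and a fresh state $s$. The first draws $s$ from $b_{H_i}$, and the second draws it from $b_{\mathcal G(H_i)}$. Each then receives $r(s,a_i)$, draws $s'$ and $o$ using $P$ and $\Phi$, and appends $(a_i,o)$ to its history.

In the POMDP, the state given $(H_i,a_i)$ has law $b_{H_i}$. By induction on $i$, the first process therefore gives each $H_i$, and each single transition $y_i$, its POMDP law. The second process is the superstate MDP by definition.

While the two histories agree, use the same action and couple the two draws of $s$ maximally. If these draws agree, use the same $s'$ and $o$. Assumption 2, applied to $H_i$ and $\mathcal G(H_i)$, shows that the draws disagree with probability at most $\beta$ in each such round. Hence the two versions of $y_i$ differ with probability at most $(i+1)\beta$, and
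$$
\|\nu-\tilde\nu\|_{\rm TV}\le(1-\gamma)\sum_{i\ge0}\gamma^i(i+1)\beta=\frac\beta{1-\gamma}.
$$

**Step 2. Values.** The values of $\pi$ in the two models are $\nu(r)/(1-\gamma)$ and $\tilde\nu(r)/(1-\gamma)$. They differ by at most $2r_{\max}\beta/(1-\gamma)^2$, and so do their suprema over $\pi$. The first supremum is $V^{\pi^*}(H)$.

Since $\ell\ge1$, the sequence of superstates determines the history. The second supremum is thus over the history-dependent policies of a finite discounted MDP. A stationary policy is optimal in that class (Puterman, 1994, Chapter 6), so this supremum is $\tilde V^{\widetilde\pi^*}(\mathcal G(H))$. This proves Theorem 1. ∎

## B Proof of Critic Convergence

### B.1 Preliminaries

As functions of $W\in\mathcal B$, the two factors of $F_W(y)$ are controlled by (1). The factor $\delta_W(y)$ is $2L$-Lipschitz and at most $\Delta$ in absolute value. The factor $Q_W(x)-Q_{W^\dagger}(x)$ is $L$-Lipschitz and at most $\min\{\Delta,LD\}$ in absolute value. Therefore
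$$
|F_W(y)|\le GD,\qquad|F_W(y)-F_{W'}(y)|\le3G\|W-W'\|.\tag{7}
$$

### B.2 Proof of Lemma 1

Let the evaluation loop run forever, which does not change $W_0,\dots,W_K$. Step $j$ takes $W_j$ to $W_{j+1}$. Put
$$
\Lambda_j=\frac{\|W_j-W^\dagger\|^2}{2\eta}\in\Bigl[0,\frac{D^2}{2\eta}\Bigr].
$$

**Step 1. One update.** Suppose step $j$ is an update with transition $y$ and direction $g=\delta_{W_j}(y)\nabla Q_{W_j}(x)$. Then $\|g\|\le G$. Since projection is nonexpansive,
$$
\|W_{j+1}-W_j\|\le\eta G,\qquad\Lambda_{j+1}\le\Lambda_j-\langle g,W_j-W^\dagger\rangle+\tfrac12\eta G^2.
$$
Applying (2) with $W=W_j$ and $W'=W^\dagger$ gives $\langle g,W_j-W^\dagger\rangle\ge F_{W_j}(y)-\Delta\lambda$. Hence
$$
F_{W_j}(y)\le\Lambda_j-\Lambda_{j+1}+\Delta\lambda+\tfrac12\eta G^2.\tag{8}
$$

**Step 2. One episode.** Suppose step $k$ is a reset. Let it be followed by $n\ge0$ updates, with transitions $y_0,\dots,y_{n-1}$, and then by the next reset at step $k'=k+n+1$. Almost surely $n$ is finite.

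The transition $y_i$ is used at step $j=k+1+i$. Since $W_{k+1}=W_k$, we have $\|W_j-W_k\|\le i\eta G$. By (7), $F_{W_k}(y_i)\le F_{W_j}(y_i)+3i\eta G^2$. Summing (8) over the episode gives
$$
X_k:=\sum_{i=0}^{n-1}\Bigl[F_{W_k}(y_i)-\Delta\lambda-3(i+1)\eta G^2\Bigr]\le\Lambda_k-\Lambda_{k'}.
$$
Set $X_k=0$ if step $k$ is not a reset. The right-hand sides telescope over successive resets, so almost surely
$$
\sum_{k=0}^KX_k\le\frac{D^2}{2\eta}.\tag{9}
$$

**Step 3. Expectation.** Fix $k$ and condition on $W_k$. The $i$-th summand of $X_k$ is present exactly when step $k$ is a reset and the next $i+1$ steps are updates. This event has conditional probability $(1-\gamma)\gamma^{i+1}$. On it, $y_i$ is the $i$-th transition of a fresh POMDP trajectory under the fixed policy $\pi$, independent of $W_k$. By the definition of $\nu$ and the identity $\sum_{i\ge0}(1-\gamma)\gamma^i(i+1)=1/(1-\gamma)$,
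$$
\mathbb E[X_k\mid W_k]=\gamma\left[\nu(F_{W_k})-\Delta\lambda-\frac{3\eta G^2}{1-\gamma}\right].
$$
The series converge absolutely by (7). Taking expectations in (9) and dividing by $\gamma(K+1)$ proves the lemma. ∎

### B.3 Proof of Theorem 2

In this subsection, norms and inner products of functions are those of $L^2(\mu^\pi)$.

**Step 1. Completing the square.** Fix $W\in\mathcal B$ and put
$$
f=Q_W-\tilde Q^\pi,\qquad e=Q_{W^\dagger}-\tilde Q^\pi,\qquad h=\gamma\widetilde{\mathcal P}^\pi f.
$$
Dropping the term $i=0$ from the series for $\mu^\pi$ gives $\gamma\mu^\pi\widetilde{\mathcal P}^\pi\le\mu^\pi$. By Jensen's inequality,
$$
\|h\|^2\le\gamma^2(\mu^\pi\widetilde{\mathcal P}^\pi)(f^2)\le\gamma\|f\|^2.
$$
Under $\tilde\nu$, the pair $x$ has law $\mu^\pi$. By the Bellman equation, the conditional mean of $\delta_W(y)$ given $x$ is $(f-h)(x)$. Therefore, using (3),
$$
\begin{aligned}
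2\tilde\nu(F_W)=2\langle f-h,f-e\rangle&=\|f\|^2-\|h\|^2-\|e\|^2+\|f-h-e\|^2\\
&\ge(1-\gamma)\|f\|^2-\varepsilon_{\rm app}^2.
\end{aligned}
$$

**Step 2. Changing the model.** Theorem 1 and (7) give $\tilde\nu(F_W)\le\nu(F_W)+2GD\beta/(1-\gamma)$. Thus every $W\in\mathcal B$ satisfies
$$
(1-\gamma)\|Q_W-\tilde Q^\pi\|^2\le\varepsilon_{\rm app}^2+2\nu(F_W)+\frac{4GD\beta}{1-\gamma}.\tag{10}
$$

**Step 3. Averaging.** Apply (2) with $W=\bar W$ and $W'=W_k$, and average over $k$. The linear terms cancel, so $Q_{\bar W}$ is pointwise within $\lambda$ of $\frac1{K+1}\sum_kQ_{W_k}$. By convexity,
$$
\|Q_{\bar W}-\tilde Q^\pi\|^2\le2\lambda^2+\frac2{K+1}\sum_{k=0}^K\|Q_{W_k}-\tilde Q^\pi\|^2.
$$
Bound each summand by (10), take expectations and apply Lemma 1. The result is $\mathcal E$. ∎

## C Proof of Policy Update

We prove Theorem 3. By Fact 1 and a union bound, all $T$ initializations are regular with probability at least $1-Te^{-\Omega(\log^2m)}$. Fix such initializations. Write $\mu^*=\mu^{\widetilde\pi^*}$, and for a function $f$ on pairs define
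$$
(A_tf)(B,a)=f(B,a)-\sum_{a'}\pi_t(a'\mid B)f(B,a').
$$

**Step 1. Performance difference.** Along a superstate trajectory of $\widetilde\pi^*$, the quantity $(A_t\tilde Q^{\pi_t})(x_i)$ is the conditional mean, given $x_i$, of $r_i+\gamma\tilde V^{\pi_t}(B_{i+1})-\tilde V^{\pi_t}(B_i)$. The discounted sum of these terms telescopes. With $u_t=\tilde Q^{\pi_t}-\widehat Q_t$, we get
$$
(1-\gamma)\bigl(\tilde V^{\widetilde\pi^*}(\varnothing)-\tilde V^{\pi_t}(\varnothing)\bigr)=\mu^*(A_t\tilde Q^{\pi_t})=\mu^*(A_t\widehat Q_t)+\mu^*(A_tu_t).\tag{11}
$$

**Step 2. PMD optimization error.** Hoeffding's lemma states that $\log\mathbb Ee^{\kappa Y}\le\kappa\mathbb EY+\kappa^2M^2/2$ whenever $|Y|\le M$. Applied to the normalizing constant of the policy update, it gives
$$
\kappa\,(A_t\widehat Q_t)(B,a)\le\log\frac{\pi_{t+1}(a\mid B)}{\pi_t(a\mid B)}+\frac{\kappa^2M^2}2.
$$
Sum over $t$ and use $\pi_T/\pi_0\le|\mathcal A|$. At every pair,
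$$
\sum_{t=0}^{T-1}A_t\widehat Q_t\le\frac{\log|\mathcal A|}\kappa+\frac{\kappa TM^2}2=M\sqrt{2T\log|\mathcal A|}.\tag{12}
$$
If $|\mathcal A|=1$, then $A_t=0$ and the final bound is trivial.

**Step 3. Critic-induced error.** Under $\mu^{\pi_t}$, the operator $A_t$ subtracts the conditional mean given $B$, so it does not increase the $L^2$ norm. By Cauchy–Schwarz,
$$
\mu^*(A_tu_t)\le\sqrt{C_t}\,\|A_tu_t\|_{\mu^{\pi_t}}\le\sqrt{C_t}\,\|u_t\|_{\mu^{\pi_t}}.
$$
Theorem 2, applied conditionally on the earlier critic runs, gives $\mathbb E\|u_t\|_{\mu^{\pi_t}}^2\le\mathcal E$. Cauchy–Schwarz and Assumption 3 then yield
$$
\mathbb E\,\mu^*(A_tu_t)\le\sqrt{\bar C_\infty\mathcal E}.\tag{13}
$$

**Step 4. Combining the bounds.** Sum (11) over $t$, take expectations, apply (12) and (13), and multiply by $K/(1-\gamma)$. Adding $N$ times the value gap in Theorem 1 gives (5).

For $K=N^{2/3}$ and $T=N^{1/3}$, we have $T^{-1/2}=K^{-1/4}=N^{-1/6}$. Hence
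$$
\frac M{\sqrt T}+\varepsilon_{\rm TD}=\widetilde O\bigl(N^{-1/6}(d+d^{5/2}R)\bigr).
$$
Substituting (4) into (5) and using subadditivity of the square root gives (6). ∎
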